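# Hidden State Information in Recurrent Radial Basis Function Networks: A Critical Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frasconi, Gori, Maggini and Soda gave constraints under which the state of a recurrent radial basis function network (R²BF) moves among small clusters in the manner of a finite automaton. We ask whether such a network can also keep information *inside* a cluster, and find a sharp threshold in the width of the Gaussians. Below an explicit critical width, the position within a cluster is forgotten at an exponential rate that depends on neither the weights nor the size of the network. Above it, a network satisfying all the constraints can spend its whole run in one cluster and there simulate any automaton, behave chaotically, or have an undecidable reachability problem. The second regime exists exactly when radial basis units may receive two or more feedback connections.

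**Keywords:** Automata, chaos, fading memory, recurrent radial basis functions, Thompson metric, undecidability

## 1. Introduction

A recurrent network has a continuum of states, so the claim that it behaves as a finite automaton needs an interpretation. The usual one is geometrical. One finds finitely many clusters such that every input symbol sends each cluster into a cluster, and takes these as the states of the automaton. This says nothing about the position of the state within its cluster. Kolen (1994a, 1994b) warned that a network may store information at that finer scale, in which case the automaton is a misleading description of it.

Frasconi, Gori, Maggini and Soda (1996) introduced R²BF networks and took up this warning. They proved that the clusters around the vertices of the hypercube are mapped into one another whenever the parameters lie in a certain admissible domain $\Omega_a$. They also proposed a training penalty that vanishes on those clusters, and for their experiments they chose the architecture R²BF1, in which each radial basis unit reads only one state neuron.

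Does membership in $\Omega_a$ rule out what Kolen described? The domain allows arbitrarily large weights and arbitrarily many neurons, and the derivatives of the state map are not bounded over it. The question therefore cannot be settled by a small-weight argument.

We answer it by computing a critical width $\sigma_c(k)$ for a unit with $k$ feedback connections. Networks whose units are narrower than this are finite-state to any prescribed accuracy. Conversely, any one type of unit that is wider, together with single-feedback units, suffices to hide arbitrary finite-state computation, chaos and unbounded counters in one cluster. For $k=1$ the critical width is the largest admissible width, while for $k\ge2$ it is strictly smaller. This gives a new reason for preferring R²BF1.

Section 2 discusses earlier work and section 3 fixes the model. Section 4 defines the critical width and treats the networks below it, and section 5 treats those above it. Section 6 estimates the size of the two ranges.

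## 2. Related Work

### 2.1. Stable encodings of automata

Conditions under which clusters are mapped into clusters were given for sigmoidal networks by Omlin & Giles (1996), Carrasco et al. (2000) and Arai & Nakano (2000). Like the theorem of Frasconi et al., these are invariance statements, and our question begins where they end. Casey (1996) and Maass & Orponen (1998) showed that a bounded network which is robust to noise recognizes only regular languages. We make no assumption of noise or of robustness.

### 2.2. Contraction and analog computation

Networks with small weights are contractive and forget their past (Jaeger, 2001; Hammer & Tiňo, 2003). The closest local result is Theorem 4.1 of Ceni et al. (2020), which gives a unique response in a compact convex invariant set on which the Euclidean norm of the Jacobian is uniformly below one. That hypothesis can fail by an arbitrary factor in the networks covered by our Theorem 1 (see Remark 1).

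Bounds on the weights can sometimes be avoided by using the metric of Thompson (1963); see Lemmens & Nussbaum (2012). Piotrowski et al. (2024) and Sittoni & Tudisco (2024) apply this theory to fixed points of neural networks. Our elasticity bound is what the latter authors call strong subhomogeneity. A network that represents, say, the parity automaton cannot be a global contraction. We therefore apply the metric one cluster at a time, in coordinates measured from the boundary of the cluster, and we show that the resulting criterion is sharp.

Unconstrained sigmoidal networks can simulate counter machines (Kilian & Siegelmann, 1996). The idea of counting by contraction and expansion near a fixed point comes from that work and from Rodriguez et al. (1999). Our contribution in section 5 is to obtain such behavior when every unit is certified to be a Boolean gate and no unit ever changes its Boolean value.

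## 3. Admissible R²BF Networks

Fix a quantization threshold $\rho\in(0,1/4]$,¹ and put
$$\ell=\ln\frac1\rho,\qquad \ell'=\ln\frac1{1-\rho},\qquad L=\ell-\ell'.$$
We shall use the bounds $\rho\ell<0.347$, $\ell'<0.29$ and $\ell'/\rho<1.16$. The model has three ingredients.

- *Network.* The state is $X\in[0,1]^n$, and an input symbol $u\in\Sigma$ is a Boolean vector. Radial basis unit $r$ reads a set $\mathcal I_r$ of input lines and a nonempty set $\mathcal J_r$ of state neurons.² It has $k_r=|\mathcal J_r|$ *feedbacks*, fan-in $n_r=|\mathcal I_r|+k_r$, a Boolean center $c_r$ and a width $\sigma_r$. We always write $\beta=1/\sigma^2$. With $f(a)=1/(1+e^{-a})$, the next state $X'=F_u(X)$ is given by
$$y_r=\exp\Big(-\beta_r\Big[\sum_{j\in\mathcal I_r}(u_j-c_{rj})^2+\sum_{j\in\mathcal J_r}(x_j-c_{rj})^2\Big]\Big),\qquad x_i'=f\Big(w_{i0}+\sum_r w_{ir}y_r\Big).$$
The last sum runs over the nonempty set of units connected to neuron $i$. An unconstrained sigmoidal output neuron reads the state. Below, "unit" always means a radial basis unit.

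- *Admissible domain $\Omega_a$.* The weights $w_{ir}$ are positive and satisfy
$$w_{i0}+\rho\sum_r w_{ir}\le -L,\qquad w_{i0}+(1-\rho)w_{ir}\ge L\quad\text{for each }r.\tag{1}$$
The widths satisfy
$$\sigma_{\min}(n_r)\le\sigma_r\le\sigma_{\max},\qquad \sigma_{\min}(k)=\rho\sqrt{k/\ell'},\quad \sigma_{\max}=(1-\rho)/\sqrt{\ell}.\tag{2}$$
These are conditions (8) and (15) of Frasconi et al. (1996). In particular $\beta_rk_r\rho^2\le\ell'$.

- *Clusters.* A value is *low* if it lies in $[0,\rho)$ and *high* if it lies in $(1-\rho,1]$. A cluster is a product of $n$ such intervals. For a state in a cluster, (2) makes a unit high if all its arguments quantize to its center, and low otherwise. By (1), a neuron becomes high if one of its units is high, and low otherwise. Hence each $F_u$ maps each cluster into a cluster (Frasconi et al., 1996, Theorems 1–3).

Given an initial state in a cluster, call a string *live* if some extension of it produces an output of at least $0.9$. Call it *dead* if every extension produces an output of at most $0.1$. A string counts as an extension of itself.

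## 4. R²BF Forgetting Inside the Clusters

### 4.1. Depth coordinates

**Definition.** [Depth] The depth of a low or high value $x$ is $z=|f^{-1}(x)|-L>0$.

Thus a value of depth $z$ lies at distance
$$\varepsilon(z)=f(-L-z)<\rho$$
from its Boolean value, and $\varepsilon'=-\varepsilon(1-\varepsilon)$. All depths are finite after one step. For two states of the same cluster with finite depths, put
$$d(X,\tilde X)=\max_i|\ln z_i-\ln\tilde z_i|.$$

**Definition.** [Elasticity] The elasticity of a positive function $\varphi$ of the depths is $E[\varphi]=\sum_j|z_j\,\partial_j\varphi|/\varphi$.

If $E[\varphi]\le\kappa$ everywhere, then $\ln\varphi$ is $\kappa$-Lipschitz for $d$, by the mean value theorem in the coordinates $\ln z_j$. The elasticity of a nonnegative combination of positive functions is at most the largest elasticity of its terms.

A feedback contributes $(1-\varepsilon)^2$ to the squared distance from the center if it is *mismatched* with the center, and $\varepsilon^2$ if it is *matched*. Applying $z\,d/dz$ to these two terms gives $p$ and $-q$, where
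$$p(z)=2z\varepsilon(1-\varepsilon)^2,\qquad q(z)=2z\varepsilon^2(1-\varepsilon).$$
We also put $P(z)=(1-\varepsilon)^2-(1-\rho)^2$.

**LEMMA 1** *For $z>0$:*

*(a) $P$ is increasing and concave, and $q<p<P<2\rho$;*

*(b) $p<0.77\rho$;*

*(c) $q$ is a concave function of $v=\varepsilon^2\in[0,\rho^2]$ that vanishes at $v=0$.*

**Proof:** (a) We have $P(0)=0$ and $P'=2\varepsilon(1-\varepsilon)^2$, which decreases with $z$ because $\varepsilon<1/3$. Hence $p=zP'<P$. The other two inequalities are immediate.

(b) Let $\alpha=\rho/(1-\rho)$, so that $\varepsilon/(1-\varepsilon)=\alpha e^{-z}$. Then
$$\varepsilon(1-\varepsilon)^2=\frac{\alpha e^{-z}}{(1+\alpha e^{-z})^3}\le\frac{\alpha}{e^z+3\alpha}.$$
Convexity gives $e^z\ge e^{1+\rho}(z-\rho)$, and $\rho e^{1+\rho}\le e\alpha<3\alpha$. Therefore $e^z+3\alpha\ge e^{1+\rho}z$, and $p/\rho\le 2/((1-\rho)e^{1+\rho})$. This bound is largest at $\rho=1/4$, where it is below $0.77$.

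(c) Differentiation gives $dq/dv=z(2-3\varepsilon)-1$. This increases with $z$, so it decreases with $v$. ∎

### 4.2. The critical width

**Definition.** [Gain] For $k\ge2$ and $0<\sigma\le\sigma_{\max}$, let
$$\Lambda_k(\sigma)=\sup_{z>0}\ \frac{(k-1)\,\beta\, q(z)}{\rho\exp\big(\beta[(1-\rho)^2+(k-1)\varepsilon(z)^2]\big)-1}.\tag{3}$$
Set $\Lambda_1=0$.

The denominator in (3) is at least
$$\delta=\rho e^{\beta(1-\rho)^2}-1\ge0,$$
and $\delta>0$ for $\sigma<\sigma_{\max}$. In that range the quotient is continuous in $\sigma$ and in $v\in[0,\rho^2]$, so the supremum is attained and $\Lambda_k$ is continuous. It is also strictly increasing, since $(\rho e^{\beta t}-1)/\beta$ increases with $\beta$ when $\beta t\ge\ell>1$.

As $\sigma\to0$, the gain tends to $0$. As $\sigma\to\sigma_{\max}$ it tends to infinity, because at $\sigma_{\max}$ the quotient is asymptotic to $2z$ for large $z$. This justifies the next definition.

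**Definition.** [Critical width] For $k\ge2$, $\sigma_c(k)$ is the unique solution of $\Lambda_k(\sigma)=1$ in $(0,\sigma_{\max})$. For $k=1$, set $\sigma_c(1)=\sigma_{\max}$. An admissible network is *subcritical* if $\sigma_{\min}(k_r)<\sigma_r<\sigma_c(k_r)$ for every unit.

The left inequality is automatic for a unit that reads an input line.

### 4.3. Contraction for all admissible weights

For each unit, with its own $k$, $\beta$ and $\delta$, consider the three numbers
$$0.77\,\beta k\rho,\qquad \frac{1-e^{-\beta k\rho^2}}{\rho},\qquad \frac{2\beta k\rho+\Lambda_k(\sigma)\,\delta}{2\beta k\rho+\delta}.\tag{4}$$
Let $\kappa$ be the largest of them over all units. It involves neither the weights nor the number of neurons.

**THEOREM 1** *Let an admissible network have $\sigma_r\le\sigma_c(k_r)$ for every unit. Then $\kappa\le1$, and for every symbol $u$ and all states $X,\tilde X$ of one cluster with finite depths,*
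$$d(F_uX,F_u\tilde X)\le\kappa\, d(X,\tilde X).$$
*If the network is subcritical, then $\kappa<1$.*

**Proof:** Since $\beta k\rho^2\le\ell'$, the first number in (4) is below $0.77\cdot1.16<0.9$, and the second is at most $1$. The third is at most $1$ because $\Lambda_k\le1$. The last two bounds are strict in a subcritical network.

Fix the cluster and the symbol. This fixes which units are high. If all units of neuron $i$ are low, its new depth is
$$z_i'=s+\sum_r w_{ir}(\rho-y_r),\tag{5}$$
where $s\ge0$ is the slack in the first inequality of (1). If its unit $h$ is high, then
$$z_i'=s'+w_{ih}\big(y_h-(1-\rho)\big)+\sum_{r\ne h}w_{ir}y_r,\tag{6}$$
where $s'\ge0$ is the slack in the second. It therefore suffices to bound the elasticities of three kinds of term by the three numbers in (4).

*The term $y$, for any unit.* By Lemma 1(a,b), $E[y]\le\beta\sum_jp(z_j)\le0.77\beta k\rho$.

*The term $B=y-(1-\rho)$, for a high unit.* Scale all depths by $t\ge0$ and write $y(t)=e^{-V(t)}$, where $V=\beta\sum_j\varepsilon_j^2$ and $\varepsilon_j=\varepsilon(tz_j)$. Then
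$$V'=-2\beta\sum_j z_j\varepsilon_j^2(1-\varepsilon_j),\qquad V''=2\beta\sum_j z_j^2\varepsilon_j^2(1-\varepsilon_j)(2-3\varepsilon_j).$$
The Cauchy–Schwarz inequality gives
$$V'^2\le4V\beta\sum_jz_j^2\varepsilon_j^2(1-\varepsilon_j)^2\le V'',$$
because $2V\le2\ell'<2-3\varepsilon_j$. Hence $y''=(V'^2-V'')y\le0$.

All partial derivatives of $B$ are positive, so by concavity $\sum_j|z_j\partial_jB|=y'(1)\le y(1)-y(0)=B-B_0$, where
$$B_0=e^{-\beta k\rho^2}-(1-\rho)\ge0.$$
As $B\le\rho$, we get $E[B]\le1-B_0/\rho$, which is the second number in (4).

*The term $A=\rho-y$, for a low unit.* Let $M$ and $M'$ be its sets of mismatched and matched feedbacks. Then
$$E[A]=\frac{\beta\sum_{M}p(z_j)+\beta\sum_{M'}q(z_j)}{\rho/y-1}.$$
Ignoring the input lines can only increase this expression when $M\neq\emptyset$. If $M=\emptyset$, some input line is mismatched. We then ignore the input lines and treat one feedback as mismatched instead. This also increases the expression, since $q<p$ and $(1-\varepsilon)^2\le1+\varepsilon^2$. So we may assume $M\ne\emptyset$. Put
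$$S=\beta\sum_MP(z_j)\in(0,2\beta k\rho),\qquad Y=\rho\exp\Big(\beta\Big[(1-\rho)^2+\sum_{M'}\varepsilon(z_j)^2\Big]\Big)\ge1+\delta .$$
The denominator is at least $Ye^S-1\ge S+(Y-1)$. By Lemma 1(a), the first sum in the numerator is at most $S$.

The second sum is at most $\Lambda_k(Y-1)$. This is clear if $M'$ is empty. Otherwise, pad the numbers $\varepsilon(z_j)^2$, $j\in M'$, with zeros until there are $k-1$ of them, and write their mean as $\varepsilon(\bar z)^2$. Lemma 1(c) gives $\sum_{M'}q(z_j)\le(k-1)q(\bar z)$, and (3) at $\bar z$ gives the claim. Consequently
$$E[A]\le\frac{S+\Lambda_k(Y-1)}{S+(Y-1)}.$$
Since $\Lambda_k\le1$, the right side is nondecreasing in $S$ and nonincreasing in $Y$. It is thus at most the third number in (4). ∎

For a subcritical network, let $\Delta$ be the maximum over all units of $2\beta k\rho$, $\ln(\rho/B_0)$ and $\ln(1+1/\delta)$.

**THEOREM 2** *In a subcritical network, two trajectories that start in the same cluster and receive the same input satisfy*
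$$\|X(t)-\tilde X(t)\|_\infty\le\tfrac12\rho\,\Delta\,\kappa^{t-1}\qquad(t\ge1).\tag{7}$$
*Fix an initial state from which $m$ clusters are reachable, and let $T\ge1$ make the right side of (7) at most $\eta$. Then a finite automaton with at most $(m+1)|\Sigma|^T$ states computes the network state to within $\eta$ on all strings. Moreover, some regular language contains every live string and no dead string.*

**Proof:** Over a cluster, $\ln y$ varies by at most $2\beta k\rho$, while $B\in[B_0,\rho]$ and $A\in[\rho\delta/(1+\delta),\rho]$. By (5) and (6), $d(X(1),\tilde X(1))\le\Delta$. Theorem 1 and the bound $|z\varepsilon'(z)|\le\alpha ze^{-z}<\rho/2$ now give (7).

The automaton stores the cluster occupied $T$ steps ago and the last $T$ symbols, or the whole string if it is shorter than $T$. By (7), these data determine the state to within $\eta$.

Finally, choose $\eta$ so that the output is determined with error less than $0.4$. The strings whose estimated output exceeds $1/2$ form a regular language. The set of their prefixes is regular and has the required property. ∎

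**Remark 1.** (Large networks and large derivatives.) Every admissible R²BF1 network with widths below $\sigma_{\max}$ is subcritical. For $\rho=0.1$ and $\sigma=0.5$ we find $\kappa<0.4$ and $\Delta=0.8$. The distance in (7) is then at most $0.1\cdot0.4^{\,t}$, whatever the size and the weights.

The Jacobian criterion does not give these results. Copying a neuron $N$ times makes the Euclidean norm of the Jacobian grow like $\sqrt N$. Even a single entry is unbounded over subcritical networks. Take a neuron with one low unit, $s=0$ and weight $1/(\rho-y)$, and let $y\to\rho$, which is possible as $\sigma\to\sigma_{\max}$. The new depth stays equal to $1$ while the derivative diverges.

## 5. Hiding Computations in One Cluster

We now show that $\sigma_c(k)$ cannot be replaced by any larger number.

**THEOREM 3** *Let $k\ge2$, $\sigma_{\min}(k)\le\sigma\le\sigma_{\max}$ and $\sigma>\sigma_c(k)$. Consider the admissible networks that use only single-feedback units and $k$-feedback units of width $\sigma$, and that map the cluster $[0,\rho)^n$ into itself under every symbol. With suitable initial states in this cluster, the following hold.*

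*(a) For every regular language there are such a network and an integer $\tau$ with this property: when each symbol is presented for $\tau$ steps, the output is at least $0.9$ on the strings of the language and at most $0.1$ on the others.*

*(b) One such network has positive topological entropy under constant input.*

*(c) For one such network, no algorithm accepts all live strings and rejects all dead strings.*

Quantizing any of these networks yields an automaton with a single reachable state. The penalty function of Frasconi et al. is zero on every string.

### 5.1. An inverting amplifier

In the construction all neurons are low. Every unit reads some neuron with center coordinate $1$, so all units are low too, and the cluster is invariant. The signals are the depths.

Write $A=\rho-y$ for each unit. By (1) and (5), two kinds of neuron are admissible:
$$z'=s+wA\quad\text{whenever } s\ge0\text{ and }(1-2\rho)w\ge2L+s,\tag{8}$$
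$$z'=w_2(A_1+A_2),\qquad w_2=2L/(1-3\rho).\tag{9}$$
Put $w_1=2L/(1-2\rho)$. Since $\Lambda_k(\sigma)>1$, we can fix $z_*>0$ at which the quotient in (3) exceeds $1$. Put $w_*=(2L+z_*)/(1-2\rho)$.

*Attenuator and reference.* Take a unit that reads one neuron with center $1$, and whose width $\sigma_1$ is slightly below $\sigma_{\max}$. It gives
$$A^+(z)=\rho-\exp\big(-\beta_1[(1-\rho)^2+P(z)]\big),$$
which is concave and has a positive derivative. Let $R=w_1A^+$. At $\sigma_1=\sigma_{\max}$ we would have $R(0)=0$ and
$$R'(0)=2\rho^2\ell\,w_1\le8(\rho\ell)^2<0.97.$$
For $\sigma_1$ close to $\sigma_{\max}$, the map $R$ is therefore a bounded contraction of $[0,\infty)$. Its fixed point $z_0$ is positive and tends to $0$ as $\sigma_1\to\sigma_{\max}$. The *reference* is a neuron that applies $R$ to itself and starts at depth $z_0$, where it remains.

*Inverter.* Take a $k$-feedback unit of width $\sigma$. Let it read the reference with center $1$, and $k-1$ identical copies of a neuron of depth $z$ with center $0$. (Copies share their units, weights and initial value.) It gives the strictly decreasing function
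$$A^-(z)=\rho-y(z),\qquad y(z)=\exp\big(-\beta[(1-\varepsilon(z_0))^2+(k-1)\varepsilon(z)^2]\big).$$
Define $I(z)=z_*A^-(z)/A^-(z_*)$. Then $I(z_*)=z_*$ and $I'(z_*)=-\lambda$, where
$$\lambda=\frac{y(z_*)(k-1)\beta q(z_*)}{A^-(z_*)}.$$
As $z_0\to0$, $\lambda$ tends to the quotient in (3) at $z_*$, which is finite and exceeds $1$. We now fix $\sigma_1$ so that
$$\lambda>1,\qquad \lambda^2w_*z_0<w_1z_*.\tag{10}$$

The inverter is admissible. Indeed, $\lambda>1$ implies $A^-(z_*)<\rho\cdot2z_*\beta k\rho^2\le2\rho\ell'z_*$. Its weight therefore exceeds $1/(2\rho\ell')$, and this exceeds $w_1$ because $2\rho\ell'w_1\le8\rho\ell\,\ell'<1$.

The map $J=I\circ I$ is increasing and takes its values in a compact subinterval of $(0,\infty)$. Since $J'(z_*)>1$, it has nearest fixed points $z_-<z_*<z_+$ on the two sides of $z_*$. Its iterates converge to $z_-$ on $[z_-,z_*)$ and to $z_+$ on $(z_*,z_+]$. The map $I$ permutes the fixed points of $J$ and reverses their order, so it exchanges $z_-$ and $z_+$.

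### 5.2. Hidden logic

Fix $0<\xi<(z_+-z_-)/2$ so small that
$$A^+(z_-+\xi)+A^+(z_+)<2A^+(z_+-\xi).\tag{11}$$
Call a depth *false* if it lies in $[z_-,z_-+\xi]$ and *true* if it lies in $[z_+-\xi,z_+]$. A *chain* is a sequence of neurons, each reading its predecessor and possibly the reference. It computes a function of its input with a delay equal to its length.

**LEMMA 2** *(a) For all $\theta,\mu>0$ there are arbitrarily long chains computing a smooth increasing $\Psi$ with $\Psi(\theta)=z_*$ and $\Psi'(\theta)=\mu$.*

*(b) For $0<\theta'<\theta''$ and every sufficiently large length, there is a chain with values in $[z_-,z_+]$ that is false for $z\le\theta'$ and true for $z\ge\theta''$. There is also one with true and false exchanged.*

**Proof:** For $w\in[w_*,\lambda^2w_*]$, put
$$\Psi_N(z)=z_*+w\big(A^+(R^Nz)-A^+(R^N\theta)\big).$$
This consists of $N$ attenuators followed by a neuron (8) with $s=z_*-wA^+(R^N\theta)$. Since $A^+(R^N\theta)\to z_0/w_1$, (10) gives $0\le s\le z_*$ for large $N$. The last neuron is then admissible because $w\ge w_*$. As $N\to\infty$, $\Psi_N$ tends uniformly to $z_*$, and $g_N=(A^+\circ R^N)'(\theta)>0$ tends to $0$.

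(a) The chain $J^j\circ\Psi_N$ has slope $\lambda^{2j}wg_N$ at $\theta$. As $j\ge0$ and $w$ vary, these slopes cover $[w_*g_N,\infty)$, which contains $\mu$ for all large $N$.

(b) Take $\theta\in(\theta',\theta'')$, and two consecutive values of $N$ for which the range of $\Psi_N$ lies in $(z_-,z_+)$. Append $j$ inverters. Along even $j$, the images of $\theta'$ and $\theta''$ tend to $z_-$ and $z_+$; along odd $j$, the limits are exchanged. Monotonicity covers all $z\le\theta'$ and all $z\ge\theta''$. The two choices of $N$ provide either parity of $j$ at every large total length. ∎

We call the chains in (b) *comparators*. They give the following components.

- *NAND gate.* Compute $w_2(A^+(z)+A^+(\tilde z))$ by (9) and apply a decreasing comparator. By (11), we can make the result false when both arguments are true, and true when one is false and the other is *anywhere* in $[z_-,z_+]$. The derived AND is thus false whenever one argument is false, and the derived OR is true whenever one argument is true.
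- *Input reader.* Let a unit of width $\sigma$ read an input line and the reference, with center $(1,1)$. Its fan-in is $2\le k$, so it is admissible. A neuron (8) on this unit takes two distinct depths, which a comparator converts to false and true.
- *Constants and delays.* A comparator applied to the reference gives a constant. Applied to a truth value, it gives a delay of any sufficiently large length.

Hence, for every large $\tau$, any fixed circuit of these components can be padded to a *block* in which all paths from the arguments to the result have length $\tau$. Let $W$ be the vector of results of finitely many blocks, and feed it back as their arguments. Then
$$W(t+\tau)=\Phi(W(t),u(t)),\tag{12}$$
where $\Phi$ is the map computed by the blocks. We call $\tau$ steps a *tick*.

The network runs $\tau$ interleaved copies of (12). We may prescribe $W(0)$. We may also prescribe fictitious values $W(-\tau+1),\dots,W(-1)$, by initializing the interior neurons of the blocks to the depths those values would have produced.

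**Proof of Theorem 3(a):** Let $W$ code the state of an automaton for the language, with one component indicating acceptance. Let $\Phi$ be its transition function. True and false correspond to disjoint compact intervals of neuron outputs, so the output neuron can send them above $0.9$ and below $0.1$. ∎

**Proof of Theorem 3(b):** Choose $z_-+\xi<\theta_1<\theta_2<\theta_3<z_+-\xi$. The AND of two comparators gives a continuous $\Phi$ that is false at $\theta_1$, true at $\theta_2$ and false at $\theta_3$. By the intermediate value theorem, $[\theta_1,\theta_3]$ contains two disjoint closed intervals whose images both cover $[\theta_1,\theta_3]$.

By compactness, every infinite binary sequence is the itinerary of some orbit through these two intervals. This is the usual horseshoe argument (Block & Coppel, 1992), and it gives entropy at least $(\ln2)/\tau$. ∎

### 5.3. Hidden counters

**Proof of Theorem 3(c):** We build two approximate counters, and let the input propose a computation that the network checks.

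*Counters.* Applying Lemma 2(a) to the reference gives a neuron of constant depth $z_*$. Take two units of width $\sigma$ that read the same input line. The first reads it with center $0$, and reads a neuron of depth $z$ with center $1$. The second reads it with center $1$, and reads the constant neuron with center $1$.

With $\phi(z)=\exp(-\beta(1-\varepsilon(z))^2)$, the neuron (9) on these units computes, under inputs $0$ and $1$,
$$H_0(z)=w_2\big(2\rho-\phi(z)-e^{-\beta}\phi(z_*)\big),\qquad H_1(z)=w_2\big(2\rho-e^{-\beta}\phi(z)-\phi(z_*)\big).$$
These increasing functions agree at $z_*$, and $H_0'=e^\beta H_1'$. By Lemma 2(a), there is an arbitrarily long chain $\Psi$ such that the maps $G_u=\Psi\circ H_u$ satisfy
$$G_0(z_*)=G_1(z_*)=z_*,\qquad G_0'(z_*)=e^{\beta/2},\qquad G_1'(z_*)=e^{-\beta/2}.$$
Let $\tau$ be the length of this block, and feed its result back as $z$. We use two such counters, on separate input lines.

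Both maps preserve $z>z_*$. For a small $\gamma>0$, define the *count*
$$\chi=\beta^{-1}\ln\frac{\gamma}{z-z_*},$$
and start both counters at $\chi=0$. A *move* consists of two ticks with inputs $11$, $01$ or $00$. Its *increment* is $+1$, $0$ or $-1$, respectively. By Taylor's theorem, if $\gamma$ is small and $\chi>-3$, a move changes $\chi$ by its increment plus an error of at most
$$K\gamma e^{-\beta\chi},\tag{13}$$
with $K$ independent of $\gamma$.

*Tests and timing.* Comparators give a *floor test*, which is true for $\chi\ge-2$ and false for $\chi\le-3$. They also give a *zero test*, which is true for $|\chi|\le1$ and false for $|\chi|\ge2$. In the remaining cases a test returns some depth in $[z_-,z_+]$.

The number $\gamma$ is chosen after $\tau$, so the tests may need more than one tick. We pad both to the same length of $D$ ticks, and delay the accompanying control signals by $D$ ticks as well. These feedforward delays postpone the verdict without affecting the counters.

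*An undecidable problem.* We use the following form of a theorem of Conway (1972, 1987).³ There are a modulus $Q$, a set $\mathcal H$ of residues, and integers $a_r\ge1$, $b_r\ge0$ for $0\le r<Q$, with this property: for the map $g(Qj+r)=a_rj+b_r$, no algorithm decides whether the orbit of a given positive integer reaches a residue in $\mathcal H$.

*Protocol.* The input is sampled once per tick, and further input lines carry annotations. A well-formed input consists of a loading phase followed by rounds.

- *Loading* an integer $N\ge1$ takes $6N$ moves, the last of which is marked. In each move the first counter has increment $+1$. The second has a *free* increment, chosen by the input, and then takes a zero test.
- In a *round*, one counter is the source and the other the target. The first counter is the source of the first round, and the roles then alternate. The input announces a residue $r$, decrements the source $6r$ times and increments the target $6b_r$ times. It then repeats any number of cycles, each with $6Q$ decrements of the source followed by $6a_r$ increments of the target. Finally, the source has one free increment and takes a zero test.

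A counter that is not mentioned has increment $0$. Both counters take the floor test after every move.

A finite controller, driven by the input alone, checks this format and signals which tests are due. A *flag*, initially true, is replaced at each tick by its AND with the formulas "not due OR test". The *verdict* is the AND of this new flag with a signal saying that a well-formed input has just completed a round with $r\in\mathcal H$. The output neuron reads the verdict.

These circuits do not depend on $\gamma$, and we take $\tau$ large enough for them. The verdict and the delayed control signals start false. In the other $\tau-1$ interleaved copies the flag also starts false, so their verdict is always false. By the properties of the gates, one false due test makes the flag false forever, even if other tests return intermediate values.

*Accumulated error.* A *period* of a counter runs from the start, or from one of its zero tests, to its next zero test. Only its last move is free. Let $\nu$ be the running sum of the other increments in the period. In a well-formed input, $\nu$ is first nondecreasing and then nonincreasing, and it pauses for a bounded number of moves at a time. So at most $K'$ moves of a period start at any given value of $\nu$, where $K'$ depends only on $g$. Choose $\gamma$ so that (13) holds and
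$$KK'\gamma\sum_{\nu>-6}e^{-\beta(\nu-3)}\le\tfrac14.\tag{14}$$

Suppose no test has been false so far. Then $|\chi|<2$ at the start of the period, and $\chi>-3$ before each move. While the accumulated error is at most $1/4$, we have $|\chi-\nu|<3$ and hence $\nu>-6$. By induction, (13) and (14) keep the sum of the absolute errors at most $1/4$ throughout the period.

*Soundness.* Suppose the verdict is not false at some time. Then the input has loaded some $N$ and completed a round with $r\in\mathcal H$, with no false test. At the end of each period of a source,
$$|\nu|<2+2+1+\tfrac14<6.$$
The four terms bound the initial count, the final count, the free increment and the error. Since $\nu$ is then a multiple of $6$, it is zero.

Thus a round with residue $r$ and $j$ cycles, whose source had received $6N'$ increments, has $N'=Qj+r$. It gives its target $6g(N')$ increments. The rounds therefore follow the orbit of $N$, and this orbit reaches $\mathcal H$.

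*Completeness.* Suppose the orbit of $N$ reaches $\mathcal H$. Let the input follow it, and choose each free increment to bring $\chi$ as near to zero as possible. If a period starts with $|\chi|\le3/4$, then $\chi\ge-1$ up to the free move, and $|\chi|\le1$ just before it. After that move $|\chi|\le1/2+1/4$. By induction all tests are true, and so is the final verdict.

For each $N$ we can list the finitely many strings that load $N$ with every symbol held for a tick. If the orbit of $N$ reaches $\mathcal H$, one of them is live. Otherwise all of them are dead. An algorithm separating live from dead strings would therefore decide Conway's problem. ∎

**Remark 2.** (Wiring and precision.) The construction uses sparse connections, including units that read no input line. For part (b) this last feature is unnecessary when $\sigma\ge\sigma_{\min}(k+1)$: connect an input line to every unit with center $0$ and hold it at $0$. Part (c) uses exact real parameters. By the results of Casey and of Maass & Orponen, unbounded counters cannot be expected to survive noise.

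## 6. The Size of the Supercritical Range

The supercritical widths form a thin band at the top of the interval (2). From $e^t-1\ge t$ we see that $\Lambda_k(\sigma)\le1$ whenever
$$(k-1)\beta\,\big(q(z)-\varepsilon(z)^2\big)\le\beta(1-\rho)^2-\ell\quad\text{for all }z>0.$$
Since $\varepsilon\le\alpha e^{-z}$, we have $q-\varepsilon^2\le(2z-1)\varepsilon^2\le\alpha^2e^{-2}$. Hence, for $k\ge2$,
$$1-\frac{(k-1)\rho^2}{e^2(1-\rho)^4}\ \le\ \frac{\sigma_c(k)^2}{\sigma_{\max}^2}\ <\ 1 .$$

Table 1 gives numerical values at the threshold used in the experiments of Frasconi et al.

*Table 1.* Admissible and critical widths for $\rho=0.1$.

| Feedbacks $k$ | $\sigma_{\min}(k)$ | $\sigma_c(k)$ | $\sigma_{\max}$ |
|---|---|---|---|
| 1 | 0.3081 | 0.5931 | 0.5931 |
| 2 | 0.4357 | 0.5926 | 0.5931 |
| 3 | 0.5336 | 0.5921 | 0.5931 |

No larger fan-in is admissible at this threshold. Lowering the upper bound in (2) by $0.2\%$ thus makes subcritical every admissible network whose units read the input.

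**Remark 3.** (The limit case.) Frasconi et al. note that the two bounds in (2) can coincide, leaving a single admissible width. That width is $\sigma_{\max}$, so it is supercritical for every unit with two or more feedbacks.

## 7. Conclusions

We have determined when the constraints that make an R²BF network move between clusters also make it a finite-state device.

First, below the critical width, the state map contracts each cluster in a logarithmic metric. The rate is independent of the weights and of the size. The whole analog state is then computed, to any accuracy, by the quantized automaton extended with a short window of recent symbols.

Second, the threshold is sharp. Every admissible width above it allows a single cluster to contain an arbitrary automaton, a horseshoe, or an undecidable reachability problem.

Third, R²BF1 has no supercritical widths, whereas they appear as soon as a unit may read two state neurons.

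Some cases remain outside these results. At $\sigma=\sigma_c(k)$, and for input-free units at $\sigma=\sigma_{\min}(k)$, we have proved only that the state map is nonexpansive. Theorems 1 and 2 cover fully connected networks, but sharpness is proved for sparse ones. Finally, all the results concern $\Omega_a$, to which a network trained with the penalty alone need not belong.

## Notes

1. This loses nothing of interest, since a unit of fan-in two can satisfy (2) only for $\rho<0.23$.
2. Both architectures of Frasconi et al. are special cases. In each, a unit reads all input lines. It reads all state neurons in the fully connected R²BF, and one in R²BF1.
3. Take a universal FRACTRAN program, let $Q$ be a common denominator of its fractions, and let $\mathcal H$ be the residues to which no fraction applies. On those residues let $g$ be the identity.
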